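\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ms}{\operatorname{ms}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\old}{\operatorname{old}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{A Logarithmic Lower Bound for Fixed-Priority Mode Change Protocols\\ upon Uniform Multiprocessor Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a mode change request, the protocol SUM-MSO of Meumeu Yomsi, Nelis and Goossens completes the remaining jobs in their old priority order. We ask how much a better order can save upon $m$ uniform processors when these jobs must still meet their deadlines. The worst-case ratio of the delay of SUM-MSO to the optimal delay lies between $1+\frac1\pi\ln m$ and $1+\frac12\ln(2m-1)$. Our main result is that no work-conserving protocol that fixes the job priorities at the request lowers this ratio by more than an additive $4$. We also construct systems in which an unrestricted protocol always changes mode within $3$ time units, whereas every such fixed-priority protocol, synchronous or not, needs more than $\lfloor\log_{100}m\rfloor$. The lower bounds for reordering use tight deadlines. They hold for periodic modes with fixed task priorities, and for sporadic modes with a purpose-built fixed-job-priority scheduler.
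\end{abstract}

\section{Introduction}

When a multi-mode real-time system is asked to change mode, some jobs of the old mode are still active. These \emph{rem-jobs} must complete by their deadlines, and the tasks of the new mode wait until it is safe to enable them. Meumeu Yomsi, Nelis and Goossens~\cite{source} designed two protocols for this purpose upon uniform platforms, the synchronous SUM-MSO and the asynchronous AUM-MSO. Both leave the priorities of the rem-jobs unchanged. This guarantees their deadlines, but the old priorities were not chosen to finish the work early.

The obvious improvement is to compute new priorities when the request arrives. N\'elis and Goossens, working with identical processors, posed as an open problem the design of a priority assignment that meets the deadlines of the rem-jobs and minimizes their makespan~\cite[Open Problem~1]{NG}. Upon identical processors, Graham's bound~\cite{Graham} limits the gain to a factor $2-1/m$. Upon uniform processors much more is at stake, and we determine how much of it can be obtained in the worst case.

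\paragraph{Related work.} Uniprocessor protocols are surveyed in~\cite{Real}. The multiprocessor protocols and their makespan bounds are developed in~\cite{NGA,source,NMAG}. The closest work on ratios is by Ebenlendr and Sgall~\cite{ES}, who studied the same greedy preemptive schedules \emph{without deadlines}. They showed that an arbitrary order can lose a factor $\Theta(\log m)$ against the optimal makespan, whereas longest-job-first loses at most a factor $2$. Without deadlines, therefore, reordering removes the logarithm. We know of no earlier superconstant lower bound for reordering rem-jobs that have deadlines.

\paragraph{This research.} We call a protocol \emph{priority-driven} if it is work-conserving and fixes a priority order on the rem-jobs at the request. It may use unlimited computation to choose this order. We prove three results.
\begin{enumerate}
\item The worst-case ratio of the delay of SUM-MSO to the optimal delay lies between the Landau constant $G_{m-1}\ge1+\frac1\pi\ln m$ and $1+\frac12\ln(2m-1)$. If $m$ is arbitrary and the total speed is at most $\mu$ times the largest speed, the ratio is exactly $1+\ln\mu$ (Theorem~\ref{thm:old}). The order of growth is due to~\cite{ES}; our contribution here is the constants.
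\item The worst-case ratio of every priority-driven protocol is at least that of SUM-MSO minus $4$ (Theorem~\ref{thm:fix}). In this sense SUM-MSO is optimal in its class up to an additive constant.
\item The logarithmic gap also affects validity, which concerns all request times at once. There are systems that some protocol handles with enablement deadlines $3$, and that no priority-driven protocol handles with enablement deadlines $\lfloor\log_{100}m\rfloor$ (Theorem~\ref{thm:valid}).
\end{enumerate}
The last two results are asymptotic, and their constants make them uninformative for small platforms. They rely on tight deadlines, and we show that they must. For sporadic modes they use an old-mode scheduler built for the purpose, which the model of~\cite{source} permits. For synchronous periodic modes, fixed task priorities suffice.

\paragraph{Paper organization.} Section~\ref{sec:model} gives the model and Section~\ref{sec:defs} the definitions and basic lemmas. Section~\ref{sec:old} analyzes SUM-MSO. Section~\ref{sec:fix} proves the lower bounds for all priority-driven protocols. Section~\ref{sec:slack} considers deadlines with slack, and Section~\ref{sec:concl} concludes.

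\section{Model of computation}\label{sec:model}

\subsection{Multi-mode system and platform specifications}

We follow~\cite{source}, except that we number the processors from the fastest. A platform $\Pi$ has speeds $s_1\ge\dots\ge s_m>0$. We put $s_k=0$ for $k>m$ and $S_k=s_1+\dots+s_k$. Preemption and migration are free, and a job uses at most one processor at a time.

A mode is a set of sporadic tasks $(C,D,T)$, with worst-case execution time (WCET) $C$, relative deadline $D\le T$ and minimum separation $T$. Each mode has a work-conserving fixed-job-priority (FJP) scheduler, which must meet all its deadlines as long as no mode change occurs. No task belongs to two modes.

\subsection{Scheduler specifications}

Let $J$ be a set of jobs available at time $0$, and let $P$ be a priority order on $J$, listed from the highest priority. The \emph{rank} of a job at time $t$ is one plus the number of higher-priority jobs unfinished at $t$. In the work-conserving schedule, an active job of rank $k$ runs at speed $s_k$. We write $\ms(J,\Pi,P)$ for the makespan of this schedule.

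Let $\OPT(J,\Pi)$ be the minimum makespan over all preemptive schedules, ignoring deadlines. It is classical~\cite{GS,HLS} that, for execution requirements $C_1\ge\dots\ge C_n$,
\begin{equation}\label{eq:opt}
\OPT(J,\Pi)=\max_{1\le k\le n}\frac{C_1+\dots+C_k}{S_k}.
\end{equation}

\subsection{Mode transition specifications}

At a mode change request (MCR) the old tasks are disabled. A protocol is \emph{valid} if, for every MCR and every legal behavior of the tasks, all jobs meet their deadlines and every new task is enabled by its enablement deadline, measured from the MCR. A \emph{synchronous} protocol enables the new tasks when the last rem-job completes, so its delay is the makespan of the rem-jobs. An \emph{asynchronous} protocol may enable them earlier.

\begin{definition}[Priority-driven protocol]
A protocol is \emph{priority-driven} if it chooses an order on the rem-jobs at the MCR and, as long as no new-mode job has been released, executes the work-conserving schedule of this order.
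\end{definition}

SUM-MSO and AUM-MSO are priority-driven, and both choose the old order.

\section{Definitions and observations}\label{sec:defs}

\begin{definition}[State]
A \emph{state} $\sigma=(J,d,P)$ upon $\Pi$ consists of jobs with remaining requirements $C_i>0$, deadlines $d_i$ measured from the MCR, and an order $P$ that meets all these deadlines. We define
\begin{itemize}
\item $\old(\sigma)=\ms(J,\Pi,P)$, the delay of SUM-MSO;
\item $\fix(\sigma)$, the least makespan of an order that meets all deadlines;
\item $\opt(\sigma)$, the least makespan of a preemptive schedule that meets all deadlines.
\end{itemize}
\end{definition}

Thus $\OPT(J,\Pi)\le\opt(\sigma)\le\fix(\sigma)\le\old(\sigma)$.

\begin{definition}[Ratios]
$R_{\old}(m)$ and $R_{\fix}(m)$ are the suprema of $\old(\sigma)/\opt(\sigma)$ and $\fix(\sigma)/\opt(\sigma)$ over all states upon platforms with at most $m$ processors. For $\mu\ge1$, $\widehat R_{\old}(\mu)$ and $\widehat R_{\fix}(\mu)$ are the same suprema over platforms of any size whose total speed is at most $\mu s_1$.
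\end{definition}

Deadlines may be arbitrarily large, so $R_{\old}$ and $\widehat R_{\old}$ are also the suprema of $\ms(J,\Pi,P)/\OPT(J,\Pi)$ over the same platforms. The first lemma is a form of predictability~\cite{CG}.

\begin{lemma}\label{lem:mono}
For a fixed order, no completion time decreases if requirements are increased, speeds $s_k$ are decreased, or further jobs are inserted in the order.
\end{lemma}
\begin{proof}
Use induction along the order. If the jobs above $x$ complete no earlier than before, then at every instant the rank of $x$ is no smaller and its speed is no larger.
\end{proof}

\begin{lemma}\label{lem:strict}
If $s_1>s_2$ and the requirements are nondecreasing along the order, then the completion times are strictly increasing along the order.
\end{lemma}
\begin{proof}
Suppose that $x$ completes strictly after all jobs above it, so that it has rank $1$ during some interval. The next job is never faster than $x$ while $x$ is active, and is strictly slower during that interval. Its requirement is at least that of $x$, so it is unfinished when $x$ completes.
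\end{proof}

We next check that every state occurs in a schedulable mode. For periodic modes this is immediate: release the tasks $(C_i,d_i,\max_jd_j)$ synchronously and periodically, use $P$ as a fixed task priority order, and issue the MCR at a release.

For sporadic modes we use the following construction. Let $\sigma$ be a state, $W=\sum_iC_i$, $\Delta>0$, and let $Q$ be any order on $J$. Choose $T>\max\{\Delta+\max_id_i,\;2(W+\Delta S_m)/s_1\}$. The mode $\mathcal M(\sigma,\Delta,Q)$ has \emph{main} tasks $(C_i,\Delta+d_i,T)$ and \emph{filler} tasks $(\Delta s_k,T,T)$ for $k=1,\dots,m$. A \emph{burst} is a simultaneous release of all tasks. The scheduler assigns priorities at release as follows.
\begin{itemize}
\item In a burst, the fillers come first, by increasing $k$, followed by the main jobs in the order $P$.
\item Otherwise, the main jobs come first, in the order $Q$, followed by the fillers by increasing $k$.
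\end{itemize}
The relative priority of a burst job and a job outside that burst will be irrelevant.

\begin{lemma}\label{lem:real}
Suppose that (a) $\Delta\ge2W/s_1$, or that (b) $C_i\le(\Delta+d_i)s_{q(i)}$ for all $i$, where $q(i)$ is the position of job $i$ in $Q$. Then $\mathcal M(\sigma,\Delta,Q)$ meets all deadlines under all sporadic releases. An MCR issued $\Delta$ after a burst whose jobs take their WCETs finds the state $\sigma$.
\end{lemma}
\begin{proof}
Consider the schedule up to the first deadline miss, if there is one. Each task has at most one active job at a time. Releases outside a burst are at distance at least $T$ from it, so the jobs of a burst run alone. With WCETs, the fillers of a burst occupy all processors for exactly $\Delta$ time units and leave the state $\sigma$. By Lemma~\ref{lem:mono}, no burst job misses its deadline.

Let $x$ be a job outside a burst. At most two jobs per task are active between its release and its deadline. While $x$ is active, the fastest processor runs $x$ or a job above it. A filler therefore completes within $2(W+\Delta S_m)/s_1<T$. A main job completes within $2W/s_1$, which suffices under (a). A job of main task $i$ always has rank at most $q(i)$, which suffices under (b).
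\end{proof}

Condition (a) can always be met, so the four ratios do not change if we only admit states of schedulable sporadic modes.

\section{The ratio of SUM-MSO}\label{sec:old}

Let $a_k=4^{-k}\binom{2k}{k}$, the coefficient of $z^k$ in $(1-z)^{-1/2}$. The \emph{Landau constants} are $G_n=\sum_{k=0}^na_k^2$. From $a_k/a_{k-1}=1-\frac1{2k}$ one checks that $ka_k^2$ increases and $(k+\frac13)a_k^2$ decreases for $k\ge1$. Both tend to $1/\pi$ by Wallis' formula, so
\begin{equation}\label{eq:wallis}
\frac1{\pi(k+\frac13)}\le a_k^2\le\frac1{\pi k}\qquad(k\ge1).
\end{equation}
Since $\ln(1+\frac1k)\le1/\sqrt{k(k+1)}\le1/(k+\frac13)$, it follows that $G_{m-1}\ge1+\frac1\pi\ln m$.

\begin{theorem}\label{thm:old}
For all integers $m\ge1$ and reals $\mu\ge1$,
\[
G_{m-1}\le R_{\old}(m)\le1+\tfrac12\ln(2m-1)
\qquad\text{and}\qquad
\widehat R_{\old}(\mu)=1+\ln\mu .
\]
\end{theorem}

\subsection{Upper bounds}

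\begin{lemma}\label{lem:weights}
Let $J$ have $n$ jobs, let $r\ge0$ be an integer, and let $y_1\ge\dots\ge y_n\ge0$ satisfy
\begin{equation}\label{eq:cover}
\sum_{i=1}^ky_is_{k+1-i}\ge1\qquad\text{for all }r<k\le n.
\end{equation}
Under any order, more than $r$ jobs are active for at most $\OPT(J,\Pi)\sum_{i=1}^ny_is_i$ time units.
\end{lemma}
\begin{proof}
Number the jobs by nonincreasing completion time, and weight the work of job $i$ by $y_i$. When exactly $k$ jobs are active, they are jobs $1,\dots,k$, and their speeds are a permutation of $s_1,\dots,s_k$. By the rearrangement inequality and~\eqref{eq:cover}, weighted work is done at rate at least $1$ whenever $k>r$. The time in question is thus at most $\sum_iy_iC_i$. By~\eqref{eq:opt}, any $p$ jobs have total requirement at most $\OPT\cdot S_p$. With $y_{n+1}=0$,
\[
\sum_iy_iC_i=\sum_p(y_p-y_{p+1})\sum_{i\le p}C_i\le\OPT\sum_p(y_p-y_{p+1})S_p=\OPT\sum_iy_is_i.\qedhere
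\]
\end{proof}

\begin{corollary}\label{cor:steps}
For $0\le r<m$ and any order, more than $r$ jobs are active for at most $\bigl(1+\ln(S_m/S_{r+1})\bigr)\OPT(J,\Pi)$ time units.
\end{corollary}
\begin{proof}
Take $y_i=1/S_{\max\{i,r+1\}}$. For $k>r$, the sum in~\eqref{eq:cover} is at least $y_kS_k=1$. Moreover $\sum_iy_is_i\le1+\sum_{i=r+2}^ms_i/S_i$, and $s_i/S_i\le\ln(S_i/S_{i-1})$.
\end{proof}

The case $r=0$ gives $\widehat R_{\old}(\mu)\le1+\ln\mu$. For the bound in terms of $m$ we use other weights, modeled on the truncation bound for renewal functions~\cite{Erickson}.

\begin{proof}[Proof of the upper bound on $R_{\old}(m)$]
The bound increases with $m$, so consider a platform with exactly $m$ processors. Define
\[
Y(p)=\min_{1\le t\le m}\frac{p+t-1}{S_t},\qquad y_p=Y(p)-Y(p-1).
\]
The function $Y$ is concave and increasing, and $Y(0)=0$. Hence the $y_p$ are nonnegative and nonincreasing.

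Fix $k\ge1$, and let $t$ attain the minimum in $Y(k)$. For $j<k$ we have $Y(k)-Y(k-j)\ge j/S_t$. For $j\ge k$ we use $Y(k)\ge t/S_t$. Therefore
\[
\sum_{i=1}^ky_is_{k+1-i}=\sum_{j=1}^m(s_j-s_{j+1})\bigl(Y(k)-Y(\max\{k-j,0\})\bigr)\ge\sum_{j=1}^m(s_j-s_{j+1})\frac{\min\{j,t\}}{S_t}=1,
\]
and Lemma~\ref{lem:weights} applies with $r=0$.

Taking $t=p$ gives $Y(p)\le(2p-1)/S_p$ for $1\le p\le m$. Summing by parts twice,
\[
\sum_{p=1}^my_ps_p=\sum_{p=1}^m(s_p-s_{p+1})Y(p)\le1+\sum_{p=2}^ms_p\Bigl(\frac{2p-1}{S_p}-\frac{2p-3}{S_{p-1}}\Bigr).
\]
Put $u=2p-1$, $v=2p-3$ and $x=S_{p-1}/S_p$. The $p$th term of the last sum equals $u+v-ux-v/x$, which is at most $(\sqrt u-\sqrt v)^2$. By the Cauchy--Schwarz inequality,
\[
(\sqrt u-\sqrt v)^2=\Bigl(\int_v^u\frac{dz}{2\sqrt z}\Bigr)^2\le\frac{u-v}4\ln\frac uv=\frac12\ln\frac{2p-1}{2p-3}.
\]
These logarithms sum to $\frac12\ln(2m-1)$.
\end{proof}

\subsection{Lower bounds}

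For $0<\alpha<1$, let $\Pi_\alpha$ be the $m$-processor platform in which $s_k$ is the coefficient of $z^{k-1}$ in $(1-z)^{-\alpha}$. Its speeds decrease strictly from $s_1=1$. Let $w_k$ be the coefficient of $z^{k-1}$ in $(1-z)^{-(1-\alpha)}$.

\begin{lemma}\label{lem:sjf}
Upon $\Pi_\alpha$, $n\le m$ jobs with requirements $C_1\ge\dots\ge C_n$, scheduled shortest-job-first, have makespan $\sum_iw_iC_i$.
\end{lemma}
\begin{proof}
Give the jobs the order $n,\dots,1$. By Lemma~\ref{lem:strict}, they complete in this order. While exactly the jobs $1,\dots,k$ are active, job $i$ runs at speed $s_{k+1-i}$. Work weighted by $w$ is then done at rate $\sum_{i\le k}w_is_{k+1-i}$. This is the coefficient of $z^{k-1}$ in $(1-z)^{-1}$, namely $1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:old}]
Upon $\Pi_\alpha$, take $m$ jobs with $C_i=s_i$. Then $\OPT=1$, and shortest-job-first has makespan $\sum_kw_ks_k$. For $\alpha=\frac12$ we have $w_k=s_k=a_{k-1}$, so this makespan is $G_{m-1}$.

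For small $\alpha$, we use $S_k=\prod_{j<k}(1+\alpha/j)$ and $w_k=\prod_{j<k}(1-\alpha/j)$. These give $w_kS_k\ge1-\alpha^2\sum_jj^{-2}\ge1-2\alpha^2$. For $k\ge2$ they also give $\ln(S_k/S_{k-1})\le s_k/S_{k-1}\le(1+\alpha)s_k/S_k$. Hence
\[
\sum_{k=1}^mw_ks_k\ge(1-2\alpha^2)\Bigl(1+\frac{\ln S_m}{1+\alpha}\Bigr).
\]
The $S_k$ grow without bound as processors are added, with ratios at most $1+\alpha$. We can thus choose $m$ with $\mu/(1+\alpha)<S_m\le\mu$. Letting $\alpha\to0$ proves $\widehat R_{\old}(\mu)\ge1+\ln\mu$.
\end{proof}

Landau~\cite{Landau} showed that $G_n$ is the largest possible modulus of the sum of the first $n+1$ Taylor coefficients of an analytic function bounded by $1$ in the unit disc. For $\alpha=\frac12$, the gaps between successive completions in our example are the first $m$ coefficients of his extremal function. The example is also extremal for scheduling when speeds decrease slowly.

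\begin{proposition}\label{prop:exact}
If $n\le m$ and $s_{k+1}\ge(1-\frac1{2k})^2s_k$ for all $k<m$, then every order on $n$ jobs has makespan at most $G_{n-1}\OPT(J,\Pi)$. Equality is attained upon $\Pi_{1/2}$.
\end{proposition}
\begin{proof}
The weights $y_i=a_{i-1}^2/s_i$ are nonincreasing by hypothesis, and $\sum_{i\le n}y_is_i=G_{n-1}$. Pairing $i$ with $k+1-i$ and using the inequality of arithmetic and geometric means gives $\sum_{i\le k}y_is_{k+1-i}\ge\sum_{i\le k}a_{i-1}a_{k-i}=1$. Apply Lemma~\ref{lem:weights} with $r=0$. For equality, take $C_i=s_i$ in Lemma~\ref{lem:sjf}.
\end{proof}

\section{Lower bounds for all priority-driven protocols}\label{sec:fix}

The examples above do not yet limit reordering, since longest-job-first completes them at time $1$. Giving every job its shortest-job-first completion time as a deadline does not help either, because that forces the optimal schedule to be slow as well. We need deadlines that constrain priority orders and leave other schedules free.

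\subsection{Forcing a given order}

We add slow processors and a batch of equal jobs. Every priority order needs more than one time unit for this batch. An unrestricted schedule completes the batch and all other jobs within one time unit.

\begin{lemma}\label{lem:lock}
Let $\Pi$ have speeds $s_1>\dots>s_M$. Let $B$ be a set of at most $M$ jobs with $\OPT(B,\Pi)\le1$, and let $Q$ be an order on $B$. Let $b>S_M/s_M$ be an integer, and let $\Pi'$ consist of $\Pi$ and $12b$ further processors of speed $\eta=S_M/b$. Then there is a state $\sigma$ upon $\Pi'$ with
\[
\opt(\sigma)\le1\qquad\text{and}\qquad\fix(\sigma)\ge\ms(B,\Pi,Q).
\]
The platform $\Pi'$ has at most $13b$ processors, largest speed $s_1$ and total speed $13S_M$.
\end{lemma}
\begin{proof}
We have $\eta<s_M$ and $b>M$, which gives the last sentence. It also shows that the $M+1$ largest speeds of $\Pi'$ are distinct.

Put $c=3\eta/4$. Let $A$ consist of $16b$ jobs of requirement $c$. Obtain $B'$ from $B$ by raising every requirement below $c$ to $c$. Let $P$ list $A$ first and then $B'$ in the order $Q$. Let $F$ be the time at which $A$ is completed under $P$. Every job of $A$ gets deadline $F$, and every job of $B'$ gets its completion time under $P$ as its deadline. This defines $\sigma$.

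\emph{Step 1: $F>1$.} Say that a job running upon processor $k\le M$ earns \emph{surplus} at rate $s_k-\eta$. In an interval of length $\frac12$, the total surplus is at most $(S_M-M\eta)/2=(b-M)\eta/2$. A job that receives $c$ units of work within this interval must earn surplus at least $c-\eta/2=\eta/4$. So at most $2(b-M)$ jobs do so.

At time $\frac12$, at most $2(b-M)$ jobs of $A$ are therefore complete. Ranks never increase, so at most $M+12b$ others have started. At least
\[
16b-2(b-M)-(M+12b)=2b+M
\]
jobs of $A$ have received no work. Since $2b+M>2(b-M)$, they cannot all complete by time $1$.

\emph{Step 2: in any order, every job in a position beyond $16b$ completes strictly after $F$.} Reduce all requirements to $c$. The job in position $16b$ then completes at $F$, and by Lemma~\ref{lem:strict} the later jobs complete strictly later. By Lemma~\ref{lem:mono}, they also do so with the original requirements.

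\emph{Step 3: $\opt(\sigma)\le1$.} The jobs of $A$ have total requirement $12b\eta$, and $c<\eta$. By~\eqref{eq:opt}, the added processors can complete them by time $1$. Now take any $k\le M$ jobs of $B'$, of which $j$ were not raised. Their total requirement is at most $S_j+(k-j)c\le S_k$. So $\Pi$ can complete $B'$ by time $1$. By Steps 1 and 2, all deadlines exceed $1$.

\emph{Step 4: every order $P'$ that meets all deadlines equals $P$, up to permuting $A$.} By Step 2, $A$ occupies the first $16b$ positions of $P'$. Suppose that $P'$ differs from $P$ after these. At the first such difference, let $P$ have the job $x$ and let $P'$ have the job $z$. The earlier positions are scheduled identically in both orders, and $x$ lies below $z$ in $P'$. So at all times the rank of $x$ under $P'$ is at least its rank under $P$, and it is strictly larger while $z$ is active.

By Step 2, both $x$ under $P$ and $z$ under $P'$ are active during some interval that starts at $F$. During this interval only jobs of $B'$ remain, so $x$ has rank at most $M$ under $P$. It is therefore strictly slower under $P'$. By its deadline, $x$ has received strictly less work under $P'$ than under $P$, and so it misses this deadline.

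Thus $\fix(\sigma)=\ms(A\cup B',\Pi',P)\ge\ms(B,\Pi,Q)$ by Lemma~\ref{lem:mono}.
\end{proof}

\subsection{Worst-case ratio}

\begin{theorem}\label{thm:fix}
For all integers $m\ge1$ and reals $\mu\ge1$,
\[
R_{\old}(m)-4\le R_{\fix}(m)\le R_{\old}(m)
\qquad\text{and}\qquad
1+\ln\mu-\ln13\le\widehat R_{\fix}(\mu)\le1+\ln\mu .
\]
In particular, $R_{\fix}(m)\ge\frac1\pi\ln m-3$.
\end{theorem}
\begin{proof}
The upper bounds follow from $\fix\le\old$ and Theorem~\ref{thm:old}. The lower bound in $\mu$ is trivial for $\mu<13$. For $\mu\ge13$, apply Lemma~\ref{lem:lock} to the examples upon $\Pi_\alpha$ that prove $\widehat R_{\old}(\mu/13)\ge1+\ln(\mu/13)$.

For the lower bound in $m$, the difficulty is that Lemma~\ref{lem:lock} may add too many processors. We first discard a short initial part of the schedule, after which the slowest processors are not needed.

If $m<169$, then $R_{\old}(m)<5$ by Theorem~\ref{thm:old}, and the claim follows from $R_{\fix}(m)\ge1$. So let $b=\lfloor m/13\rfloor\ge13$, and note that $m/b<14$. Take a platform $\Pi$ with $m'\le m$ processors, a job set $J$ and an order $P$. We may assume that the speeds are distinct. Indeed, replacing $s_k$ by $(1-k\delta)s_k$ does not decrease the makespan, and it increases $\OPT$ by a factor that tends to $1$ as $\delta\to0$. Scale the requirements so that $\OPT(J,\Pi)=1$.

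Let $M\le m'$ be the largest index with $S_M<bs_M$. The index $1$ qualifies, so $M$ exists. Let $t$ be the first instant at which at most $M$ jobs are active.
\begin{itemize}
\item If $M=m'$, then Corollary~\ref{cor:steps} with $r=m'-1$ gives $t\le1$.
\item If $M<m'$, then $s_{M+1}\le S_{M+1}/b$, so $S_{m'}\le S_{M+1}+ms_{M+1}\le15S_{M+1}$. Corollary~\ref{cor:steps} with $r=M$ gives $t\le1+\ln15$.
\end{itemize}
In both cases $t<4$. If no job is active at $t$, then $\ms(J,\Pi,P)-4<0$ and there is nothing to prove for this instance.

Otherwise, let $B$ be the jobs active at $t$, with their remaining requirements, and let $Q$ be their order in $P$. Let $\Pi_M$ consist of the $M$ fastest processors. Then $\OPT(B,\Pi_M)\le1$ by~\eqref{eq:opt}, and $\ms(J,\Pi,P)=t+\ms(B,\Pi_M,Q)$. Lemma~\ref{lem:lock} gives a state upon at most $13b\le m$ processors with
\[
\fix(\sigma)/\opt(\sigma)\ge\ms(J,\Pi,P)-4.
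\]
Taking the supremum over $\Pi$, $J$ and $P$ completes the proof.
\end{proof}

\subsection{Validity}

Theorem~\ref{thm:fix} compares protocols at one MCR. In the same system, an MCR at another instant might be slow for every protocol. We now give a system in which this does not happen. It contains a batch of equal jobs at every scale.

Fix $L\ge1$. For $g=1,\dots,L$, \emph{group} $g$ consists of $N_g=100^g$ jobs of requirement $c_g=10^{-g}$. Put $n_g=N_1+\dots+N_g$ and $m=n_L$, so that $L=\lfloor\log_{100}m\rfloor$. The platform is $\Pi_{1/2}$ with $m$ processors. The order $P$ lists the groups $L,L-1,\dots,1$. Let $F_g$ be the time at which group $g$ is completed under $P$, and let $F_{L+1}=0$. Every job of group $g$ has deadline $F_g$. Call this state $\sigma_L$.

\begin{lemma}\label{lem:groups}
The state $\sigma_L$ has the following properties.
\begin{enumerate}
\item[(i)] Its job set has $\OPT\le1$.
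\item[(ii)] $1<F_g-F_{g+1}\le1.13$ for $g=1,\dots,L$.
\item[(iii)] Every order that meets all deadlines lists the groups as $P$ does. Hence $\fix(\sigma_L)=F_1>L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $S_N=2Na_N$ for $N\le m$. So~\eqref{eq:wallis} gives $1.12\sqrt N\le S_N\le1.13\sqrt N$ for $100\le N\le m$. By Lemma~\ref{lem:sjf}, $N\le m$ jobs of equal requirement $c$ have makespan $cS_N$.

(i) The sum of the $k$ largest requirements is affine in $k$ between consecutive points of $0,n_1,\dots,n_L$, and $S_k$ is concave. It therefore suffices to check $k=n_g$ in~\eqref{eq:opt}. There the sum is less than $\frac{10}9\cdot10^g$, whereas $S_{n_g}\ge1.12\cdot10^g$.

(ii) For $g<L$, some job of group $g+1$ is active until $F_{g+1}$. No job of group $g$ is ever faster than this job, so each has received at most $c_{g+1}=c_g/10$ by then. For $g=L$, no work has been done at $F_{L+1}=0$. From $F_{g+1}$ on, group $g$ has the highest priorities. By Lemma~\ref{lem:mono},
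\[
1<0.9\cdot1.12\le0.9\,c_gS_{N_g}\le F_g-F_{g+1}\le c_gS_{N_g}\le1.13.
\]

(iii) Suppose that an order meeting all deadlines starts with the groups $L,\dots,g+1$, which fill $q$ positions. Reduce all later requirements to $c_g$. The job in position $q+N_g$ then completes at $F_g$. By Lemmas~\ref{lem:mono} and~\ref{lem:strict}, every job in a later position completes strictly after $F_g$, also with the original requirements. So group $g$ fills the next $N_g$ positions. The claim follows by downward induction on $g$.
\end{proof}

\begin{theorem}\label{thm:valid}
For every $L\ge1$ there is a system with two schedulable sporadic modes, each with a work-conserving FJP scheduler, upon $m$ uniform processors, where $\lfloor\log_{100}m\rfloor=L$, such that:
\begin{enumerate}
\item if all enablement deadlines equal $3$, then some synchronous protocol is valid;
\item if all enablement deadlines are at most $L$, then no priority-driven protocol, synchronous or asynchronous, is valid.
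\end{enumerate}
The same holds with the first mode replaced by a synchronous periodic mode under EDF or Deadline Monotonic.
\end{theorem}
\begin{proof}
The first mode is $\mathcal M(\sigma_L,1,Q)$, where $Q$ lists the groups $1,2,\dots,L$. Under $Q$, a job of group $g$ has rank at most $n_g\le\frac{100}{99}N_g$. By~\eqref{eq:wallis}, its speed is at least $1/\sqrt{\pi n_g}$, so it completes within
\[
c_g\sqrt{\pi n_g}\le\sqrt{100\pi/99}<1.8 .
\]
Its relative deadline is $1+F_g>2$. Hence condition (b) of Lemma~\ref{lem:real} holds, and the mode is schedulable.

The second mode has the tasks $(s_k,1,1)$ for $k=1,\dots,m$, with priorities by increasing $k$. Task $k$ always has rank at most $k$, so this mode is schedulable too.

\emph{Part 1.} On leaving the second mode, keep the old order; the rem-jobs complete within one time unit. On leaving the first mode, there are two cases.

If the rem-jobs do not belong to a burst, keep the old order. This is a legal behavior of the first mode, so all deadlines are met. The main jobs complete within $1.8$. After that, filler $k$ has rank at most $k$ and completes within one more time unit.

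If the rem-jobs belong to a burst, measure time from this burst. Keep the old order until the first of the instants
\[
1+F_{L+1}<1+F_L<\dots<1+F_1
\]
that is not before the MCR, say $1+F_g$. This takes at most $1.13$ by Lemma~\ref{lem:groups}(ii). By Lemma~\ref{lem:mono}, the fillers and the groups $L,\dots,g$ have then completed on time, even if some jobs took less than their WCETs. If $g>1$, run the remaining jobs according to a minimum-makespan schedule for their WCETs. By Lemma~\ref{lem:groups}(i) this takes at most $1$, which is less than $F_{g-1}-F_g$. So all remaining deadlines are met. In every case the delay is less than $3$.

\emph{Part 2.} Suppose that a priority-driven protocol is valid. By Lemma~\ref{lem:real}, some MCR finds the state $\sigma_L$. Measure time from this MCR. The new tasks are sporadic and might never release a job, so the order chosen at the MCR must meet all deadlines of $\sigma_L$. By Lemma~\ref{lem:groups}(iii), its makespan exceeds $L$.

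Now let the new tasks release nothing before time $L$. They are all enabled by time $L$, so let them release jobs at $L,L+1,L+2,\dots$, each taking its WCET. These jobs need the whole capacity $S_m$ in every unit interval from $L$ on. A rem-job is unfinished at time $L$. Either it never completes, or a new-mode job misses its deadline. This contradicts validity.

For the periodic version, give each job of group $g$ a task $(c_g,F_g,F_1)$. EDF and Deadline Monotonic both order the groups as $P$ does, and an MCR at a release finds $\sigma_L$. Part 2 is unchanged. Part 1 is the burst case without fillers, using the instants $F_g$.
\end{proof}

\section{Deadlines with slack}\label{sec:slack}

Say that a state has \emph{slack} $\varepsilon$ if every deadline is at least $1+\varepsilon$ times the completion time of its job under the old order. Constant slack makes reordering effective, but slack that is polynomially small in $m$ need not.

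\begin{proposition}\label{prop:slack}
(i) Every state with slack $\varepsilon>0$ satisfies $\fix(\sigma)\le2(1+1/\varepsilon)\opt(\sigma)$.
(ii) For every $L\ge1$ and $m=n_L$, there is a state upon $m$ processors with slack $\varepsilon=1/(3mL)$ and $\fix(\sigma)/\opt(\sigma)>L=\Omega(\log(1/\varepsilon))$.
\end{proposition}
\begin{proof}
(i) We first recall why longest-job-first has makespan at most $2\OPT$, as shown in~\cite{ES}. Let the job in position $k$ complete last, at time $t$, and let $W_k$ be the total requirement of the first $k$ jobs. While this job has rank $\rho$, it runs at speed $s_\rho$, and the first $k$ jobs run at total speed $S_\rho$. Since $S_\rho+ks_\rho\ge S_k$, integration gives $tS_k\le W_k+kC_k\le2W_k\le2\OPT\cdot S_k$.

Now put $D=2\OPT/\varepsilon$. List first, in their old order, the jobs that the old order completes by time $D$. List the others after them, longest first. By Lemma~\ref{lem:mono}, the former complete no later than before. The latter complete by $D+2\OPT=(1+\varepsilon)D$, and their deadlines exceed this value. Finally, $(1+\varepsilon)D=2(1+1/\varepsilon)\OPT$.

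(ii) Multiply the deadlines of $\sigma_L$ by $1+\varepsilon$. Since $F_g\le1.13L$, each grows by less than $1/(2m)$. We still have $\opt\le1$ by Lemma~\ref{lem:groups}(i) and (ii).

Consider the reduced sequence in the proof of Lemma~\ref{lem:groups}(iii), for $g>1$. Passing from its first $q+N_g$ jobs to its first $q+N_g+1$ jobs adds a job of requirement $c_g$. No entry of the sorted requirement vector decreases, and the entries grow by $c_g$ in total. By Lemma~\ref{lem:sjf}, the makespan grows by at least
\[
c_gw_m\ge\frac1{\sqrt m}\cdot\frac1{\sqrt{\pi m}}>\frac1{2m}.
\]
So a job of group $g$ placed beyond position $q+N_g$ still misses its deadline. The order of the groups is still forced, and $\fix=F_1>L$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

Upon uniform platforms, SUM-MSO can be slower than an optimal protocol by a logarithmic factor. Choosing new fixed priorities at the request improves this worst-case ratio by at most an additive constant. A work-conserving priority protocol with a constant ratio must therefore change priorities during the transition, or rely on further assumptions such as slack in the deadlines.

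Several questions remain open. The leading coefficient of the common ratio is only located between $1/\pi$ and $1/2$. With slack $\varepsilon$, the ratio is only located between $\Omega(\log(1/\varepsilon))$ and $O(1/\varepsilon)$. Our bounds do not cover protocols that reorder the rem-jobs a few times. Finally, we do not know whether the lower bounds for reordering hold for sporadic modes whose scheduler is EDF or uses fixed task priorities.

\begin{thebibliography}{99}

\bibitem{CG}
{\sc Cucu-Grosjean, L., and Goossens, J.}
Predictability of fixed-job priority schedulers on heterogeneous multiprocessor real-time systems.
{\em Information Processing Letters 110} (2010), 399--402.

\bibitem{ES}
{\sc Ebenlendr, T., and Sgall, J.}
Optimal and online preemptive scheduling on uniformly related machines.
{\em Journal of Scheduling 12} (2009), 517--527.

\bibitem{Erickson}
{\sc Erickson, K.~B.}
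The strong law of large numbers when the mean is undefined.
{\em Transactions of the American Mathematical Society 185} (1973), 371--381.

\bibitem{GS}
{\sc Gonzalez, T., and Sahni, S.}
Preemptive scheduling of uniform processor systems.
{\em Journal of the ACM 25} (1978), 92--101.

\bibitem{Graham}
{\sc Graham, R.~L.}
Bounds for certain multiprocessing anomalies.
{\em Bell System Technical Journal 45} (1966), 1563--1581.

\bibitem{HLS}
{\sc Horvath, E.~C., Lam, S., and Sethi, R.}
A level algorithm for preemptive scheduling.
{\em Journal of the ACM 24} (1977), 32--43.

\bibitem{Landau}
{\sc Landau, E.}
Absch\"atzung der Koeffizientensumme einer Potenzreihe.
{\em Archiv der Mathematik und Physik 21} (1913), 42--50 and 250--255.

\bibitem{source}
{\sc Meumeu Yomsi, P., Nelis, V., and Goossens, J.}
Scheduling multi-mode real-time systems upon uniform multiprocessor platforms.
arXiv:1004.3687 (2010).

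\bibitem{NG}
{\sc N\'elis, V., and Goossens, J.}
Mode change protocol for multi-mode real-time systems upon identical multiprocessors.
arXiv:0809.5238 (2008).

\bibitem{NGA}
{\sc N\'elis, V., Goossens, J., and Andersson, B.}
Two protocols for scheduling multi-mode real-time systems upon identical multiprocessor platforms.
{\em Proc. 21st Euromicro Conference on Real-Time Systems} (2009), 151--160.

\bibitem{NMAG}
{\sc N\'elis, V., Meumeu Yomsi, P., Andersson, B., and Goossens, J.}
Global scheduling of multi-mode real-time applications upon multiprocessor platforms.
arXiv:1102.2094 (2011).

\bibitem{Real}
{\sc Real, J., and Crespo, A.}
Mode change protocols for real-time systems: A survey and a new proposal.
{\em Real-Time Systems 26} (2004), 161--197.

\end{thebibliography}
\end{document}
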